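# KERNEL SPATIAL DENSITY ESTIMATION OVER LARGE SETS OF CURVES: THE EXACT ENTROPY THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask at how many curves the kernel density estimator of a functional random field can be simultaneously consistent. For a field on $\mathbb Z^N$ observed at $\hat{\mathbf n}$ sites and mixing at polynomial rate $\theta$, the known results allow $\hat{\mathbf n}^\beta$ curves when $\theta>2N(\beta+1)$. We show that, when small balls have probability of order $\hat{\mathbf n}^{-s}$, one may take $\exp(\hat{\mathbf n}^\gamma)$ curves as soon as $s+2\gamma<\theta/(\theta+N)$. This threshold is exact throughout the range of $s$ previously considered. We also determine the exact dependence of the rate on the number $d$ of curves: the factor $\sqrt{\log d}$ of the independent case becomes $\log d/\sqrt{\log\hat{\mathbf n}}$.

**Key Words:** Density estimation; Random fields; Functional variables; Metric entropy; Maximal inequalities; Mixing conditions.

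## 1. Introduction

When curves are recorded at the sites of a lattice, a density estimate is seldom used at a single curve. Locating a modal curve, or comparing two spatial distributions, requires accuracy over a whole set $\mathcal G$ of curves.

Dabo-Niang & Yao (2011) obtained such uniform results for fields with values in a normed space, extending the work of Tran (1990) and Carbon et al. (1997). They cover $\mathcal G$ by $d_{\mathbf n}=\hat{\mathbf n}^\beta$ balls, use a coupling at each centre, and add up the coupling errors. The mixing exponent must therefore satisfy $\theta>2N(\beta+1)$. Moreover, the radii are bounded by a negative power of $\hat{\mathbf n}$, so $\mathcal G$ must have finite box dimension. This is harmless in Euclidean space, but in a function space it excludes every Hölder ball. We therefore ask: *for a given polynomial mixing rate, how large may $d_{\mathbf n}$ really be?*

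For independent curves, the entropy enters the rate through $\sqrt{\log d_{\mathbf n}}$ (Ferraty et al. 2010). Large entropies can also be handled under absolute regularity, where one coupling serves all the centres (Yu 1994, Deb & Mukherjee 2024), and under geometric strong mixing (see the recent preprint arXiv:2612.26461). Under polynomial strong mixing, the bounds that we know either concern a single sum (Valenzuela-Domínguez et al. 2017) or tie a polynomial covering number to the mixing exponent (Andrews & Pollard 1994, Hansen 2008). A union bound cannot go further, since the tail bounds at one centre are only polynomially small.

In this paper, we show that $\beta$ plays no role, that $\log d_{\mathbf n}$ may be a power of $\hat{\mathbf n}$, and we find the critical power. The argument uses the fact that spatial mixing conditions apply to interlaced sets of sites.

Several ingredients are borrowed. Random splitting of a sample is classical under conditions on maximal correlations (Bryc & Smoleński 1993). The closest argument is that of Dikstein & Hopkins (2024), who compare random halves to obtain tails $\exp(-c\sqrt k)$ for one average of $k$ terms under a spectral hypothesis. Strong mixing gives no such tails, so we treat all the centres together by mapping the vector of errors into a Euclidean ball. This is in the spirit of Matoušek (1997), and the exponential weights were suggested by their use in replicable learning (Bun et al. 2023).

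Section 2 gives the framework, Section 3 the results and Section 4 an application. Section 5 discusses what remains open. The proofs are in the Appendix.

## 2. Theoretical framework

Let $(X_{\mathbf i},\ \mathbf i\in\mathbb Z^N)$ be a stationary field in a separable normed space $\mathcal E$, with density $f$ with respect to a measure $\mu$. It is observed on $\mathcal I_{\mathbf n}=\prod_{l\le N}\{1,\dots,n_l\}$. We set $\hat{\mathbf n}=n_1\cdots n_N$, and $\mathbf n\to\infty$ means $\min_l n_l\to\infty$. The letters $c,C$ denote positive constants whose values may change.

### 2.1. The spatial kernel estimator

The estimator of Dabo-Niang & Yao is
$$f_{\mathbf n}(x)=\frac1{\hat{\mathbf n}}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}W_{\mathbf i}(x),\qquad W_{\mathbf i}(x)=\frac{K_{\mathbf n}(\|X_{\mathbf i}-x\|)}{a_{\mathbf n}^x}.$$
Given deterministic centres $x_1,\dots,x_{d_{\mathbf n}}$, which may depend on $\mathbf n$, we study
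$$\Delta_{\mathbf n}=\max_{j\le d_{\mathbf n}}|f_{\mathbf n}(x_j)-\mathbf Ef_{\mathbf n}(x_j)|.$$
In their decomposition of the uniform error, this is the only term whose bound involves the spatial dependence.

### 2.2. Assumption on the kernel

**A1.** For some $S_{\mathbf n}\ge1$ and all $j$, we have $0\le W_{\mathbf i}(x_j)\le CS_{\mathbf n}$ and $\mathbf EW_{\mathbf i}(x_j)\le C$.

For a nonnegative kernel and a bounded density, A1 follows from their hypotheses H1 and H2. Typically $1/S_{\mathbf n}$ is a small ball probability.

### 2.3. Dependency conditions

Write $\alpha(\mathcal A,\mathcal A')=\sup|\mathbf P(A\cap A')-\mathbf P(A)\mathbf P(A')|$ over $A\in\mathcal A$, $A'\in\mathcal A'$, and let $\mathcal B(E)=\sigma(X_{\mathbf i},\mathbf i\in E)$. We assume throughout that, for some $\theta>2N$ and all finite disjoint $E,E'$,
$$\alpha(\mathcal B(E),\mathcal B(E'))\le\chi(|E|,|E'|)\operatorname{dist}(E,E')^{-\theta},$$
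where either
$$\chi(n,m)\le C\min(n,m)\tag{2.1}$$
or, for some $\tilde\beta\ge1$,
$$\chi(n,m)\le C(n+m+1)^{\tilde\beta}.\tag{2.2}$$
Note that (2.1) implies (2.2) with $\tilde\beta=1$. For rates we also need a local condition, which follows from H1 and their bound $|f_{\mathbf i,\mathbf j}(x,y)-f(x)f(y)|\le C$.

**A2.** $|\operatorname{Cov}(W_{\mathbf i}(x_j),W_{\mathbf i'}(x_j))|\le C$ for all $j$ and all $\mathbf i\ne\mathbf i'$.

### 2.4. Test models

Our lower bounds hold in the following setting, which we call a *test model*. The space $\mathcal E$ consists of the continuous functions on $[0,1]$ vanishing at $0$, with the supremum norm. The field satisfies (2.1). The measure $\mu$ is its marginal law and charges every ball, so that $f\equiv1$. The regions are cubes, $K_{\mathbf n}=\mathbf 1_{[0,h_{\mathbf n})}$ with $h_{\mathbf n}\to0$, and $a^x_{\mathbf n}=\mu(B(x,h_{\mathbf n}))$. The estimator is then unbiased, and $\Delta_{\mathbf n}$ is its actual error.

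## 3. Asymptotic results

### 3.1. Weak and strong consistency

**Theorem 3.1.** *Assume A1 and (2.2). If, for some $\delta>0$,*
$$S_{\mathbf n}\log^2(\hat{\mathbf n}d_{\mathbf n})\le\hat{\mathbf n}^{\frac{\theta}{\theta+N\tilde\beta}-\delta},$$
*then $\Delta_{\mathbf n}=O(\hat{\mathbf n}^{-\delta/5})$ in probability. The conclusion holds almost surely if the numerator $\theta$ is replaced by $\theta-N$.*

**Theorem 3.2.** *Let $0<s<\frac{\theta-2N}{\theta+N}$ and*
$$\gamma_*=\frac12\Big(\frac\theta{\theta+N}-s\Big).$$
*There are a test model and centres, satisfying A1 and A2 with $S_{\mathbf n}=\hat{\mathbf n}^s$, such that $\log d_{\mathbf n}\le\hat{\mathbf n}^{\gamma_*+o(1)}$ and $\Delta_{\mathbf n}\to\infty$ in probability.*

Thus, under (2.1), consistency at $\exp(\hat{\mathbf n}^\gamma)$ curves always holds for $\gamma<\gamma_*$ and can fail for every $\gamma>\gamma_*$. Theorem 4.1 of Dabo-Niang & Yao requires $s<1-2N(\beta+1)/\theta$. For $\beta\ge1$, this lies inside the range of Theorem 3.2.

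### 3.2. Rates of convergence

Let
$$\Psi_{\mathbf n}=\log(\hat{\mathbf n}d_{\mathbf n})\sqrt{\frac{S_{\mathbf n}}{\hat{\mathbf n}\log\hat{\mathbf n}}}.$$

**Theorem 3.3.** *Assume A1, A2 and (2.2). If, for some $\delta>0$,*
$$S_{\mathbf n}\log^2(\hat{\mathbf n}d_{\mathbf n})\le\hat{\mathbf n}^{1-2N\tilde\beta/\theta-\delta},$$
*then $\Delta_{\mathbf n}=O(\Psi_{\mathbf n})$ in probability. The conclusion holds almost surely if $\tilde\beta$ is replaced by $\tilde\beta+1$ in this inequality.*

For $d_{\mathbf n}=\hat{\mathbf n}^\beta$ this is the usual rate $\sqrt{S_{\mathbf n}\log\hat{\mathbf n}/\hat{\mathbf n}}$. Under (2.1) and with $S_{\mathbf n}=\hat{\mathbf n}^s$, the conditions are those of Theorems 4.3 and 4.7 of Dabo-Niang & Yao with $\beta$ replaced by $0$. For larger $d_{\mathbf n}$, the rate cannot be improved, however large $\theta$ is.

**Theorem 3.4.** *Let $0<s<1$ and $d_{\mathbf n}\ge\hat{\mathbf n}^{8+4\theta/N}$. There are a test model with pairwise independent $X_{\mathbf i}$ and $d_{\mathbf n}$ centres, satisfying A1 with $S_{\mathbf n}=\hat{\mathbf n}^s$, such that*
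$$\mathbf P\big(\Delta_{\mathbf n}\ge c\min(\Psi_{\mathbf n},1)\big)\to1.$$

In particular, within the range of Theorem 3.3, the independent rate $\sqrt{S_{\mathbf n}\log(\hat{\mathbf n}d_{\mathbf n})/\hat{\mathbf n}}$ can fail as soon as $d_{\mathbf n}$ grows faster than every power of $\hat{\mathbf n}$.

### 3.3. A maximal inequality

Both upper bounds come from the following inequality, whose right-hand side does not depend on the dimension.

**Theorem 3.5.** *Let $Y_1,\dots,Y_k$ be random vectors in $[-b,b]^d$ and let $0<\alpha<1$. Suppose that, for every $A\subset\{1,\dots,k\}$ and every $j\le d$,*
$$\alpha\big(\sigma(Y_i,i\in A),\sigma(Y_i,i\notin A)\big)\le\alpha,\qquad\mathbf E\Big(\sum_{i\in A}Y_{ij}\Big)^2\le\sigma^2.$$
*Set $\Lambda=\log(d/\alpha)/\sqrt{\log(1/\alpha)}$. For every $\iota\in(0,1)$ there is a constant $C_\iota$, depending only on $\iota$, such that*
$$\mathbf P\Big(\max_{j\le d}\Big|\sum_{i\le k}Y_{ij}\Big|>C_\iota(\sigma\Lambda+b\Lambda^2)\Big)\le C_\iota\,\alpha^{1-\iota}.$$

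## 4. Applications

### 4.1. Infinite dimensional sets of curves

Suppose that A1 holds at every point of $\mathcal G$ and that, as in hypothesis H3 of Dabo-Niang & Yao,
$$|W_{\mathbf i}(x)-W_{\mathbf i}(x')|\le CS_{\mathbf n}^{\beta_2}\|x-x'\|^{\beta_1},\qquad x,x'\in\mathcal G.$$

**Corollary 4.1.** *Assume (2.2), and that $\mathcal G$ has an $r$-net of at most $\exp(Cr^{-\nu})$ points for every $r\le1$. If $S_{\mathbf n}^{1+2\nu\beta_2/\beta_1}\le\hat{\mathbf n}^{\theta/(\theta+N\tilde\beta)-\delta}$ for some $\delta>0$, then $\sup_{\mathcal G}|f_{\mathbf n}-\mathbf Ef_{\mathbf n}|=O(\hat{\mathbf n}^{-c})$ in probability.*

*Proof.* Take a net with $r^{\beta_1}=S_{\mathbf n}^{-\beta_2}\hat{\mathbf n}^{-c}$. The supremum is at most $\Delta_{\mathbf n}+C\hat{\mathbf n}^{-c}$, and for small $c$ Theorem 3.1 applies with $\delta/2$. □

### 4.2. The Wiener reference measure

Let $\mu$ be Wiener measure, $f$ be Lipschitz for the supremum norm, and $\mathcal G=\{x:x(0)=0,\ \int_0^1x'^2\le1\}$. This set lies in a $\frac12$-Hölder ball, so $\nu=2$ is admissible. Take $K_{\mathbf n}(u)=(1-u/h_{\mathbf n})_+$ and $a^x_{\mathbf n}=\int K_{\mathbf n}(\|y-x\|)\,d\mu(y)$.

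The shift inequality and the Brownian small ball estimate (Li & Shao 2001) give, on $\mathcal G$,
$$a_{\mathbf n}^x\ge\tfrac12e^{-1/2}\mu(B(0,h_{\mathbf n}/2))\ge c/S_{\mathbf n},\qquad S_{\mathbf n}=\exp(\pi^2/(2h_{\mathbf n}^2)).$$
The Lipschitz constant of $W_{\mathbf i}$ on $\mathcal G$ is at most $CS_{\mathbf n}^2/h_{\mathbf n}\le CS_{\mathbf n}^3$, and the bias is $O(h_{\mathbf n})$. With $h_{\mathbf n}=C_0(\log\hat{\mathbf n})^{-1/2}$ and $C_0$ large, we obtain, for every $\theta>2N$,
$$\sup_{\mathcal G}|f_{\mathbf n}-f|=O\big((\log\hat{\mathbf n})^{-1/2}\big)\quad\text{in probability.}$$

## 5. Conclusion and discussions

Polynomial spatial mixing allows far larger sets of curves than coupling suggests, but smaller ones than independence does. For independent data, Bernstein's inequality gives consistency for all $\gamma<1-s$. The threshold $\gamma_*$ tends to only half of this value as $\theta\to\infty$.

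Some questions remain. We have not determined the threshold for $s\ge(\theta-2N)/(\theta+N)$, for $\tilde\beta>1$, or for almost sure convergence. We do not claim that the range of Theorem 3.3 is the largest possible. Finally, our lower bounds use centres that vary with $\mathbf n$, and for a particular fixed $\mathcal G$ chaining may improve Corollary 4.1.

## 6. Appendix

We denote by $\rho$ the maximal correlation coefficient, and recall that $\alpha\le\rho$. The first lemma collects known facts.

**Lemma 6.1.** *(i) If the σ-fields $\mathcal A_r\vee\mathcal A'_r$, $r\ge1$, are independent, then*
$$\alpha\big(\textstyle\bigvee\mathcal A_r,\bigvee\mathcal A_r'\big)\le\sum_r\alpha(\mathcal A_r,\mathcal A'_r),\qquad\rho\big(\bigvee\mathcal A_r,\bigvee\mathcal A'_r\big)=\sup_r\rho(\mathcal A_r,\mathcal A'_r).$$
*(ii) If $\xi,\xi'$ take values in the Euclidean unit ball of $\mathbb R^d$, then $\mathbf E\langle\xi,\xi'\rangle\le\langle\mathbf E\xi,\mathbf E\xi'\rangle+8\alpha(\sigma(\xi),\sigma(\xi'))$.*

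Part (i) is in Bradley (2005, Theorem 5.1), the identity being due to Csáki and Fischer. Part (ii) is of the type proved by Dehling & Philipp (1982). For finitely valued vectors, the matrix $\mathbf P(\xi=x,\xi'=x')-\mathbf P(\xi=x)\mathbf P(\xi'=x')$ has $\ell^\infty\to\ell^1$ norm at most $4\alpha$, and Grothendieck's inequality applies with a constant less than $2$. The general case follows by approximation.

### 6.1. Upper bounds

Below, $\mathbf E_\varepsilon$ is the average over $\varepsilon\in\{-1,1\}^k$, while $\mathbf P$ and $\mathbf E$ are taken with $\varepsilon$ fixed.

**Lemma 6.2.** *Let $0<\alpha<1$, $v>0$ and $m\in\mathbb R$. Let $T$ be a random vector in $\mathbb R^d$, and let $c_{ij}$ be random variables such that $\Omega_0=\{\max_j\sum_ic_{ij}^2\le v^2\}$ has probability at least $1-\alpha$. Suppose that for each $\varepsilon$ there are random vectors $U^+,U^-$ with $\alpha(\sigma(U^+),\sigma(U^-))\le\alpha$ and, for all $j$,*
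$$\mathbf P(U_j^\pm\le m)\ge\tfrac12,\qquad|U_j^\pm-T_j|\le R_j:=\Big|\sum_i\varepsilon_ic_{ij}\Big|.$$
*Then, for $0<\iota\le1$ and $\Lambda$ as in Theorem 3.5,*
$$\mathbf P\big(\max_jT_j>m+4\iota^{-1/2}v\Lambda\big)\le209\,\alpha^{1-\iota}.$$

*Proof.* Let $r=v\sqrt{2\log(d/\alpha)}$, $t=m+2r$ and $\pi(\varepsilon)=\mathbf P(\max_jR_j>r)$. Hoeffding's inequality on $\Omega_0$ gives $\mathbf E_\varepsilon\pi\le3\alpha$. Since $|U_j^+-U_j^-|\le2R_j$,
$$\tfrac12\mathbf P(U_j^\pm>t)\le\alpha+\mathbf P(U_j^\pm>t,\ U_j^\mp\le m)\le\alpha+\pi(\varepsilon).\tag{6.1}$$

Put $\lambda=\sqrt{\iota\log(1/\alpha)}/v$, $Z(y)=\sum_je^{\lambda y_j}$ and $z_0=de^{\lambda t}/\alpha$. Define a map $\Phi$ from $\mathbb R^d$ into the unit ball by
$$\Phi_j(y)=\frac{e^{\lambda y_j/2}}{(z_0+Z(y))^{1/2}}.$$
If $y_j\le t$, then $\Phi_j(y)\le\sqrt{\alpha/d}$. Hence, by the Cauchy–Schwarz inequality,
$$(\mathbf E\Phi_j(U^\pm))^2\le2\alpha/d+2\,\mathbf E[\Phi_j(U^\pm)^2]\,\mathbf P(U_j^\pm>t).$$
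Summing over $j$ and using (6.1), we get $|\mathbf E\Phi(U^\pm)|^2\le6\alpha+4\pi(\varepsilon)$. Lemma 6.1(ii) then yields
$$\mathbf E_\varepsilon\mathbf E\langle\Phi(U^+),\Phi(U^-)\rangle\le26\alpha.\tag{6.2}$$

This inner product is always nonnegative. We bound it from below on $\Omega_1=\Omega_0\cap\{Z(T)\ge z_0\}$. Let $w_j=e^{\lambda T_j}/Z(T)$ and $\Gamma=\sum_jw_je^{\lambda R_j}\ge1$. By Jensen's inequality,
$$\sum_je^{\lambda(U_j^++U_j^-)/2}\ge Z(T)\sum_jw_je^{-\lambda R_j}\ge Z(T)/\Gamma.$$
Also $z_0+Z(U^\pm)\le2Z(T)\Gamma$, so the inner product is at least $1/(2\Gamma^2)$. On $\Omega_0$ we have $\mathbf E_\varepsilon\Gamma\le2e^{\lambda^2v^2/2}=2\alpha^{-\iota/2}$. By Jensen's inequality again, $\mathbf E_\varepsilon\langle\Phi(U^+),\Phi(U^-)\rangle\ge\alpha^\iota/8$ on $\Omega_1$.

Comparison with (6.2) gives $\mathbf P(\Omega_1)\le208\alpha^{1-\iota}$. Finally, if $Z(T)<z_0$, then $\max_jT_j<t+\lambda^{-1}\log(d/\alpha)\le m+4\iota^{-1/2}v\Lambda$, because $\sqrt{\log(d/\alpha)}\le\Lambda$. □

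**Proof of Theorem 3.5.** It suffices to obtain the probability bound $C\alpha^{1-2\iota}$ for $\iota<1/2$. We may assume $\alpha\le209^{-4}$, the claim being trivial otherwise. In particular $\Lambda\ge1$.

We first apply Lemma 6.2 to
$$T_j=\Big(\sum_iY_{ij}^2\Big)^{1/2},\qquad U_j^\pm=\Big(\sum_i(1\pm\varepsilon_i)Y_{ij}^2\Big)^{1/2},\qquad c_{ij}=Y_{ij}^2/T_j,$$
with $0/0=0$. The vectors $U^\pm$ depend on complementary sets of indices. We have $|U_j^\pm-T_j|\le|(U_j^\pm)^2-T_j^2|/T_j=R_j$ and $\sum_ic_{ij}^2\le b^2$. Moreover $\mathbf ET_j^2=\mathbf E_\varepsilon\mathbf E(\sum_i\varepsilon_iY_{ij})^2\le4\sigma^2$, so $\mathbf E(U_j^\pm)^2\le8\sigma^2$ and $m=4\sigma$ is admissible. Thus, outside an event of probability at most $\alpha'=209\alpha^{1-\iota}$,
$$\max_j\Big(\sum_iY_{ij}^2\Big)^{1/2}\le v:=4\sigma+4\iota^{-1/2}b\Lambda.$$

We apply the lemma a second time, with this $v$ and with $\alpha'$ in place of $\alpha$, to $T_j=\sum_iY_{ij}$, $U_j^\pm=\sum_i(1\pm\varepsilon_i)Y_{ij}$, $c_{ij}=Y_{ij}$ and $m=3\sigma$. As $\alpha\le\alpha'\le\alpha^{1/4}$, the new value of $\Lambda$ is at most twice the old one. Hence
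$$\mathbf P\Big(\max_j\sum_iY_{ij}>3\sigma+8\iota^{-1/2}v\Lambda\Big)\le C\alpha^{1-2\iota}.$$
The same bound holds for the vectors $-Y_i$. □

**Spatial blocks.** Given $\kappa\in(0,1)$, let $p$ be the least integer such that $V:=\prod_l\min(n_l,p)\ge\hat{\mathbf n}^\kappa$. Then $V\le2^N\hat{\mathbf n}^\kappa$ and $p^{-\theta}\le\hat{\mathbf n}^{-\kappa\theta/N}$. The grid of mesh $p$ cuts $\mathcal I_{\mathbf n}$ into at most $2^N\hat{\mathbf n}/V$ blocks $B$ of at most $V$ sites each. We sort them into $2^N$ classes according to the parities of their grid coordinates. Two blocks of one class whose grid coordinates differ by $z$ are at distance at least $p|z|_\infty/2\ge p$.

In the next two proofs, $\zeta=0$ for the statement in probability and $\zeta=1$ for the almost sure statement. We obtain exceptional probabilities $O(\hat{\mathbf n}^{-\zeta-c})$. For $\zeta=1$ these are summable over $\mathbf n$, and the Borel–Cantelli lemma applies.

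**Proof of Theorem 3.1.** Define $\kappa$ by $1-\kappa=(\theta-\zeta N)/(\theta+N\tilde\beta)-\delta/2$, and put $u=S_{\mathbf n}V/\hat{\mathbf n}$. Then
$$(1-\kappa)\tilde\beta-\kappa\theta/N<-\zeta,\qquad u\log^2(\hat{\mathbf n}d_{\mathbf n})\le C\hat{\mathbf n}^{-\delta/2}.\tag{6.3}$$
Fix one site $\mathbf i_B$ in each block and set
$$Y_{Bj}=\frac{|B|}{\hat{\mathbf n}}\big(W_{\mathbf i_B}(x_j)-\mathbf EW_{\mathbf 0}(x_j)\big),\qquad\Delta'=\max_j\Big|\sum_BY_{Bj}\Big|.$$

We apply Theorem 3.5 to each class, with $b=Cu$. Only $C\hat{\mathbf n}^{1-\kappa}$ sites are involved, so by (2.2) and (6.3) we may take $\alpha=\hat{\mathbf n}^{-\zeta-c}$. The variances add up to at most $Cu$. The mixing condition gives
$$|\operatorname{Cov}(W_{\mathbf i}(x_j),W_{\mathbf i'}(x_j))|\le CS_{\mathbf n}^2\|\mathbf i-\mathbf i'\|^{-\theta},\tag{6.4}$$
so the absolute covariances within a class add up to at most $CuS_{\mathbf n}p^{-\theta}$. Since $S_{\mathbf n}\le\hat{\mathbf n}^{1-\kappa}$, (6.3) shows that $S_{\mathbf n}p^{-\theta}\le1$. We may therefore take $\sigma^2=Cu$. With $t=\hat{\mathbf n}^{-\delta/5}$ and $\iota$ small, we obtain
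$$\mathbf P(\Delta'>t/2)\le C\hat{\mathbf n}^{-\zeta-c},$$
uniformly in the choice of the sites.

Now draw the $\mathbf i_B$ uniformly in their blocks, independently of each other and of the field. Condition on the field, and let $j$ attain $\Delta_{\mathbf n}$. Then $\sum_BY_{Bj}$ has mean $\pm\Delta_{\mathbf n}$. By A1, its variance is at most $Cuf_{\mathbf n}(x_j)\le Cu(1+\Delta_{\mathbf n})$. Since $u=o(t^2)$, Chebyshev's inequality shows that, on $\{\Delta_{\mathbf n}>t\}$ and for large $\hat{\mathbf n}$, we have $\Delta'\ge\Delta_{\mathbf n}/2$ with conditional probability at least $1/2$. Thus $\mathbf P(\Delta_{\mathbf n}>t)\le2\mathbf P(\Delta'>t/2)$. □

**Proof of Theorem 3.3.** Take $\kappa=N(\tilde\beta+\zeta)/\theta+\delta/2$ and $Y_{Bj}=\hat{\mathbf n}^{-1}\sum_{\mathbf i\in B}(W_{\mathbf i}(x_j)-\mathbf EW_{\mathbf i}(x_j))$. In each class we may use $b=CS_{\mathbf n}\hat{\mathbf n}^{\kappa-1}$ and $\alpha=\hat{\mathbf n}^{-\zeta-c}$, because $\tilde\beta-\kappa\theta/N<-\zeta$.

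By A1, A2 and (6.4), the sum over any family of blocks has variance at most
$$\frac C{\hat{\mathbf n}}\Big(S_{\mathbf n}+\sum_{z\ne0}\min(1,S_{\mathbf n}^2\|z\|^{-\theta})\Big)\le\frac{C(S_{\mathbf n}+S_{\mathbf n}^{2N/\theta})}{\hat{\mathbf n}}\le\frac{CS_{\mathbf n}}{\hat{\mathbf n}}=:\sigma^2.$$
Then $\sigma\Lambda\le C\Psi_{\mathbf n}$, and $(b\Lambda/\sigma)^2\le CS_{\mathbf n}\Lambda^2\hat{\mathbf n}^{2\kappa-1}\le C$ by hypothesis. Theorem 3.5, with $\iota$ small, concludes the proof. □

### 6.2. Lower bounds

Fix $\eta\in(0,1/4]$. A *ladder* is a pair $(M,u)$ of independent variables, where $M$ is geometric, $\mathbf P(M\ge r)=\eta^r$ for $r=0,1,\dots$, and the label $u$ is discrete.

We write $\chi^2(P'\|P)=\int(dP'/dP-1)^2\,dP$. This divergence decreases under Markov kernels, and $1+\chi^2$ is multiplicative over products. For Bernoulli laws it equals $(p'-p)^2/(p(1-p))$.

The next lemma combines a discrete Hardy inequality with the Efron–Stein inequality. It says that a large hidden perturbation creates little correlation if it is reached by steps that are each rare and hard to detect.

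**Lemma 6.3.** *Let $Y,Y'$ be conditionally independent given a family $\omega=(M_y,u_y)_y$ of independent ladders. Suppose that the conditional law $P_\omega$ of $Y$ involves only $R$ of the ladders, and does not depend on $u_y$ when $M_y=0$. Suppose also that $\chi^2(P_{\omega^y}\|P_\omega)\le K$, where $\omega^y$ is obtained by raising $M_y$ by one. Then $\rho(Y,Y')\le2\sqrt{\eta KR}$.*

*Proof.* Let $F(Y)$ be centred with unit variance, and let $g(\omega)=\mathbf E[F\mid\omega]$. By conditional independence, it suffices to show that $\operatorname{Var}g\le4\eta KR$.

Put $D_y(\omega)=g(\omega^y)-g(\omega)$. By the Cauchy–Schwarz inequality, $D_y^2\le K\,\mathbf E[F^2\mid\omega]$, so $\|D_y\|_2^2\le K$. Let $g_y$ be $g$ evaluated with $M_y=0$; it does not depend on the $y$-th ladder. Displaying only the argument $M_y$, we have
$$g-g_y=\sum_{r\ge1}D_y(M_y-r)\mathbf 1\{M_y\ge r\}.$$
Given $M_y\ge r$, the variable $M_y-r$ is again geometric. Hence $\|g-g_y\|_2\le\sum_{r\ge1}\eta^{r/2}\|D_y\|_2\le2\sqrt{\eta K}$. The Efron–Stein inequality $\operatorname{Var}g\le\sum_y\|g-g_y\|_2^2$ ends the proof. □

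**From binary fields to curves.** For each level $\ell\ge\ell_0$, with $\ell_0$ large, set
$$Q=\{1,\dots,2^\ell\}^N,\qquad k=|Q|,\qquad\eta=k^{-A},\qquad A=4+2\theta/N.$$
We shall specify a weight $w_\ell$, with $\sum_\ell w_\ell\le1/2$, an integer $J_\ell$, and a stationary $\{0,1\}$-valued field $\xi^\ell$ whose range of dependence is at most $C2^\ell$. Take the following objects, all independent:

- copies $\xi^{\ell,j}$ of $\xi^\ell$, for $j\le J_\ell$;
- marks $L_{\mathbf i}$, equal to $\ell$ with probability $w_\ell$ and to $0$ with the remaining probability;
- Brownian paths $B_{\mathbf i}$.

Let $e_{\ell,j}\in\mathcal E$ have norm one and pairwise disjoint supports. Choose $b_\ell\downarrow0$ such that $\mathbf P(\|B_{\mathbf i}\|<4b_\ell)\le k^{-2}$. Define
$$X_{\mathbf i}=B_{\mathbf i}\ \text{ if }L_{\mathbf i}=0,\qquad X_{\mathbf i}=b_\ell\sum_{j\le J_\ell}\xi^{\ell,j}_{\mathbf i}e_{\ell,j}\ \text{ if }L_{\mathbf i}=\ell.$$
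This field is stationary, and its marginal law charges every ball.

For $\mathbf n=(n,\dots,n)$ with $2^\ell\le n<2^{\ell+1}$, take $h_{\mathbf n}=3b_\ell/2$ and $x_j=2b_\ell e_{\ell,j}$. When $L_{\mathbf i}\ne0$, we have $\|X_{\mathbf i}-x_j\|<h_{\mathbf n}$ exactly when $L_{\mathbf i}=\ell$ and $\xi_{\mathbf i}^{\ell,j}=1$. Therefore
$$a_{\mathbf n}^{x_j}=w_\ell\,\mathbf E\xi^\ell_{\mathbf 0}+O(k^{-2}),\qquad f_{\mathbf n}(x_j)\ge\frac1{\hat{\mathbf n}a_{\mathbf n}^{x_j}}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}\mathbf 1\{L_{\mathbf i}=\ell\}\,\xi_{\mathbf i}^{\ell,j}.\tag{6.5}$$

Let $\alpha_\ell(F,F')$ be the mixing coefficient between the restrictions of $(\xi^{\ell,j})_{j\le J_\ell}$ to two fixed sets $F,F'$. Put $E_\ell=\{\mathbf i\in E:L_{\mathbf i}=\ell\}$.

**Lemma 6.4.** *The field $X$ satisfies (2.1) provided that, for all $\ell$,*
$$\mathbf E\,\alpha_\ell(E_\ell,E')\le C|E|k^{-\theta/N}\quad\text{whenever }1\le|E|\le\operatorname{dist}(E,E')^\theta.\tag{6.6}$$

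*Proof.* Let $t=\operatorname{dist}(E,E')$. By symmetry, it suffices to bound the mixing coefficient by $C|E|t^{-\theta}$. This is trivial if $|E|>t^\theta$.

Otherwise, take events in $\mathcal B(E)$ and $\mathcal B(E')$, and condition on all the $(L_{\mathbf i},B_{\mathbf i})$. The two conditional probabilities involve disjoint sets of these variables, so they are independent. By Lemma 6.1(i), the conditional covariance is at most $\sum_\ell\alpha_\ell(E_\ell,E')$ in absolute value. Only the levels with $2^\ell\ge t/C$ contribute, and $k^{-\theta/N}=2^{-\ell\theta}$. Summing (6.6) over these levels gives the result. □

By Lemma 6.1(i), a bound on the maximal correlation for *one* copy of $\xi^\ell$ also bounds $\alpha_\ell$, whatever $J_\ell$ is. In the next two proofs we describe one copy and drop the index $\ell$.

**Proof of Theorem 3.4.** *Construction.* Take $w=k^{-s}$ and $\lambda=\sqrt{\log k/(kw)}$. Let $J$ be the largest $d_{\mathbf n}$ with $2^\ell\le n<2^{\ell+1}$, and use the first $d_{\mathbf n}$ centres.

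Let $(M_y,u_y)$, $y\in\mathbb Z^N$, be independent ladders. The label $u_y$, indexed by $y+Q$, is a uniformly chosen row of the Sylvester–Hadamard matrix of order $k$, multiplied by a fair sign. Its entries are pairwise independent fair signs, and they all equal $1$ with probability $1/(2k)$. Let $\vartheta_{\mathbf i}$ be the truncation to $[-\frac12,\frac12]$ of
$$\lambda\sum_{y:\ \mathbf i\in y+Q}M_yu_y(\mathbf i).$$
Given the ladders, let the $\xi_{\mathbf i}$ be independent Bernoulli variables with parameters $(1+\vartheta_{\mathbf i})/2$.

Given only $(M_y)$, any two of the $\vartheta_{\mathbf i}$ are independent and symmetric. Hence the $\xi_{\mathbf i}$ are pairwise independent fair bits, and the $X_{\mathbf i}$ are pairwise independent. A1 follows from (6.5).

*Mixing.* At most $k|E|$ cubes $y+Q$ meet $E$. Outside an event of probability at most $k|E|e^{-kw/3}$, each of them contains at most $2kw$ sites with mark $\ell$. Fix such marks. Raising one $M_y$ creates a divergence of at most $4\lambda^2/3$ at each site of $E_\ell\cap(y+Q)$. So Lemma 6.3 applies to the restrictions of $\xi$ to $E_\ell$ and $E'$, with $K=k^3$ and $R\le k|E|$. It gives $\rho\le2|E|^{1/2}k^{-\theta/N}$, and (6.6) follows.

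*The error.* Let $m=\lfloor\log d_{\mathbf n}/(2A\log k)\rfloor$. Since $d_{\mathbf n}\ge k^{2A}$, we have $m\ge1$ and $m\lambda\ge c\Psi_{\mathbf n}$.

Consider the event that $M_0\ge m$, that $u_0\equiv1$, and that $M_y=0$ for each of the at most $3^Nk$ other cubes meeting $\mathcal I_{\mathbf n}$. Its probability is at least $d_{\mathbf n}^{-1/2}/(4k)$. With probability tending to one, it therefore occurs for one of the first $d_{\mathbf n}$ copies. Let $j$ be the first such copy.

Given the ladders, the summands in (6.5) are independent Bernoulli variables with means $\frac w2\big(1+\min(m\lambda,\frac12)\mathbf 1_Q(\mathbf i)\big)$. Since $k\ge2^{-N}\hat{\mathbf n}$, Chebyshev's inequality gives
$$f_{\mathbf n}(x_j)-1\ge2^{-N}\min(m\lambda,\tfrac12)-O_{\mathbf P}\big((kw)^{-1/2}\big).$$
The last term is negligible, because $(kw)^{-1/2}=o(\min(\lambda,1))$. □

**Proof of Theorem 3.2.** We scatter small cubes on which $\xi$ equals $1$ unusually often. One ladder governs their number and will give mixing for distant sets. Another governs their intensity and will give mixing for small sets.

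*Parameters.* Take
$$w=\ell^{-2},\quad\psi=\ell^2k^{-s},\quad p=\lfloor k^{1/(\theta+N)}\rfloor,\quad Q'=\{0,\dots,p-1\}^N,\quad V=p^N,\quad D=\ell\psi k/V.$$
Then $D=k^{2\gamma_*+o(1)}$. The hypothesis on $s$ means that $\gamma_*>N/(\theta+N)$, so
$$D/V\ge k^{\gamma_*+c}.\tag{6.7}$$

Define $\pi_0=\psi$ and $\pi_{r+1}=\min(\frac12,\ \pi_r+\sqrt{\pi_r/D})$, and let $m$ be the first index with $\pi_m=\frac12$. Define $q_0=0$, $q_1=\eta^m$ and $q_{r+1}=\min(D/k,\ q_r+\sqrt{q_r/k})$ for $r\ge1$, and let $m'$ be the first index with $q_{m'}=D/k$.

The map $x\mapsto x+\sqrt x$ at least doubles $x$ when $x\le1$, and increases $\sqrt x$ by at least $1/3$ when $x\ge1$. Applying this to $D\pi_r$ and to $kq_r$ gives $m\le C(\log k+\sqrt D)$ and $m'\le C(m\log k+\sqrt D)$. We take $d_{\mathbf n}=J=\lceil k\eta^{-m-m'}\rceil$, so that
$$\log J\le k^{\gamma_*+o(1)}.\tag{6.8}$$

*Construction.* Let $G_y,H_y,M_y$, $y\in\mathbb Z^N$, be independent geometric variables. Given these, let $\Pi_y$ contain each site of $y+Q$ with probability $q_{M_y}$, all choices being independent. Let the $U_{\mathbf i}$ be further independent uniform variables on $[0,1]$. Put
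$$Z_z=\max\Big(G_z,\ \max_{y:\,z\in\Pi_y}\min(H_y,m)\Big),\qquad\bar Z_{\mathbf i}=\max_{z:\ \mathbf i\in z+Q'}Z_z,\qquad\xi_{\mathbf i}=\mathbf 1\{U_{\mathbf i}<\pi_{\bar Z_{\mathbf i}}\}.$$
We have $\mathbf P(\bar Z_{\mathbf i}>0)\le Ck\eta\le Ck^{-3}$. Thus $\mathbf E\xi_{\mathbf i}=\psi+O(k^{-3})$ and $\mathbf E\xi_{\mathbf i}\xi_{\mathbf i'}\le\psi^2+O(k^{-3})$ for $\mathbf i\ne\mathbf i'$. It follows that $a_{\mathbf n}^{x_j}\sim k^{-s}$, and that two distinct observations both lie in $B(x_j,h_{\mathbf n})$ with probability $O(k^{-2s})$. This gives A1 and A2.

To check (6.6), let $t=\operatorname{dist}(E,E')$ and $|E|\le t^\theta$. In both cases below, the law of $\xi$ on $E$ involves at most $Ck|E|$ ladders.

*Mixing when $t>p\sqrt N$.* We use the ladders $(M_y,H_y)$, with $H_y$ as the label. The label has no effect when $M_y=0$, since $\Pi_y$ is then empty. Given these ladders, the $Z_z$ are independent. No cube $z+Q'$ meets both $E$ and $E'$, so the two restrictions of $\xi$ are conditionally independent.

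Raising $M_y$ from $r$ to $r+1$ changes the laws of only $k$ of the variables $Z_z$. We claim that each divergence is at most $2/k$. For $r\ge1$, it is at most $(q_{r+1}-q_r)^2/(q_r(1-q_r))\le2/k$. For $r=0$, the change replaces $G_z$ by $\max(G_z,\min(H_y,m))$ with probability $q_1$. The law of the latter variable has density at most $2\eta^{-m}$ with respect to that of $G_z$. The divergence is therefore at most $2q_1^2\eta^{-m}\le2/k$.

Lemma 6.3, with $K=e^2$, gives $\rho\le C\sqrt{\eta k|E|}$, and (6.6) follows.

*Mixing when $t\le p\sqrt N$.* Now $|E|\le C_1k/V$, with $C_1=N^{\theta/2}$. Let
$$N_y=\sum_{z\in\Pi_y}|E\cap(z+Q')|.$$
Given $M_y$, this is a sum of independent variables in $[0,V]$, with mean at most $(D/k)V|E|\le C_1D$. Hence $\mathbf Ee^{N_y/V}\le e^{(e-1)C_1D/V}$, and $\mathbf P(N_y>3C_1D)\le e^{-D/V}$.

In all the $J$ copies, replace $\Pi_y$ by the empty set whenever $N_y>3C_1D$. The probability that anything changes is at most $CJk|E|e^{-D/V}$. By (6.7) and (6.8), this is at most $C|E|k^{-\theta/N}$. The mixing coefficient changes by at most three times this probability, so it suffices to treat the modified copies, which are still independent.

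For these we use the ladders $(H_y,\Pi_y)$, together with the $G_z$ carrying constant labels. The label $\Pi_y$ has no effect when $H_y=0$. Given these ladders, the $\xi_{\mathbf i}$ are independent. Raising one $H_y$ or one $G_z$ increases each $\bar Z_{\mathbf i}$ by at most one, and affects at most $\max(3C_1D,V)=3C_1D$ sites of $E$. At each of them, the divergence is at most $(\pi_{r+1}-\pi_r)^2/(\pi_r(1-\pi_r))\le2/D$. Lemma 6.3, with $K=e^{6C_1}$, again gives $\rho\le C\sqrt{\eta k|E|}$. This completes the proof of (6.6).

*Divergence of the estimator.* With probability at least $1-e^{-k}$, some copy has $H_0\ge m$ and $M_0\ge m'$. Condition on the pairs $(H_0,M_0)$ of all the copies, and let $j$ be the first such copy. Its set $\Pi_0$ contains each site of $Q$ independently with probability $\ell\psi/V$.

At least $k/2$ sites $\mathbf i\in Q$ satisfy $\mathbf i-Q'\subset Q$. For these, put
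$$I_{\mathbf i}=\mathbf 1\{\mathbf i\in\Pi_0+Q',\ L_{\mathbf i}=\ell,\ U_{\mathbf i}<\tfrac12\}\le\mathbf 1\{L_{\mathbf i}=\ell\}\,\xi_{\mathbf i}^{\ell,j}.$$
Since $\ell\psi\to0$, each $I_{\mathbf i}$ has mean at least $\ell\psi w/4$. Their sum thus has mean at least $k\ell\psi w/8=VDw/8$. Each $I_{\mathbf i}$ is correlated with at most $2^NV$ of these variables, so the variance of the sum is at most $2^NV$ times its mean.

As $Dw\to\infty$, the sum exceeds half its mean with probability tending to one. By (6.5), we then have $f_{\mathbf n}(x_j)\ge c\ell$, whereas $\mathbf Ef_{\mathbf n}\equiv1$. Hence $\Delta_{\mathbf n}\to\infty$ in probability. □

## References

Andrews, D. W. K. & Pollard, D. (1994). An introduction to functional central limit theorems for dependent stochastic processes. *Int. Stat. Rev.*, 62, 119–132.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surveys*, 2, 107–144.

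Bryc, W. & Smoleński, W. (1993). Moment conditions for almost sure convergence of weakly correlated random variables. *Proc. Amer. Math. Soc.*, 119, 629–635.

Bun, M., Gaboardi, M., Hopkins, M., Impagliazzo, R., Lei, R., Pitassi, T., Sivakumar, S. & Sorrell, J. (2023). Stability is stable: connections between replicability, privacy, and adaptive generalization. *Proc. 55th ACM STOC*.

Carbon, M., Tran, L. T. & Wu, B. (1997). Kernel density estimation for random fields. *Statist. Probab. Lett.*, 36, 115–125.

Dabo-Niang, S. & Yao, A.-F. (2011). Kernel spatial density estimation in infinite dimension space. EQUIPPE, Document de travail 2011-3, hal-00955728.

Deb, N. & Mukherjee, D. (2024). Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.

Dehling, H. & Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.*, 10, 689–701.

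Dikstein, Y. & Hopkins, M. (2024). Chernoff bounds and reverse hypercontractivity on HDX. arXiv:2404.10961.

*The empirical process of strongly mixing data* (2026). arXiv:2612.26461.

Ferraty, F., Laksaci, A., Tadj, A. & Vieu, P. (2010). Rate of uniform consistency for nonparametric estimates with functional variables. *J. Statist. Plann. Inference*, 140, 335–352.

Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory*, 24, 726–748.

Li, W. V. & Shao, Q.-M. (2001). Gaussian processes: inequalities, small ball probabilities and applications. *Handbook of Statistics*, 19, 533–597.

Matoušek, J. (1997). On embedding expanders into $\ell_p$ spaces. *Israel J. Math.*, 102, 189–197.

Tran, L. T. (1990). Kernel density estimation on random fields. *J. Multivariate Anal.*, 34, 37–53.

Valenzuela-Domínguez, E., Krebs, J. T. N. & Franke, J. E. (2017). A Bernstein inequality for spatial lattice processes. arXiv:1702.02023.

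Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.*, 22, 94–116.
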